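# SHARP STRUCTURAL COMPLEXITY FOR GRAPH ATTENTION OF BOUNDED DIMENSION: A LORENTZ NORM OF ENTROPY DEFICITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent generalization bounds for graph attention networks (GATs) charge a model for each edge whose attention weight reaches a threshold. We determine how far such bounds can be improved. We study single-head softmax networks of fixed depth, with bounded features and value weights but unbounded scores. A dimension $d$ bounds both the number of value weights and the pseudo-dimension of score differences. We prove a transductive bound in terms of a Lorentz norm $\Lambda$ of the amounts by which the nodes' attention entropies fall short of uniform. With $m$ labels, maximum degree $D$, $m\ge d\log_2^2D$, and sufficiently many nodes, the rate $\Lambda\sqrt{d/m}$ is optimal for every profile of node-wise deficit budgets in $[1,\log D]$, against every learning algorithm. In this regime, one attention layer with at most $\eta$ weights reaching a threshold $\tau\ge2/D$ on $n$ nodes has the exact worst-case rate
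$$\sqrt{\frac dm\left[\log(D\tau)+\min\{1,\eta/n\}\log D\right]}.$$
Bounding the deficit by a constant on average, instead of at every node, costs a factor of order $\sqrt{\log\log D}$. Finally, a two-layer GAT with nearly uniform attention shows that beyond one layer, $d$ cannot be replaced by the parameter count.

## 1 INTRODUCTION

Attention lets a graph neural network (GNN) decide which neighbors to listen to. This choice is learned from labels, so it has a statistical price. Anonymous (2027) measure the price by *message-passing structural complexity*, which for attention is the number $\eta_\tau$ of weights that are at least $\tau$. Under unit norm constraints, the complexity term in their Proposition 1 for two-layer GATs is
$$n\sqrt{\frac{2}{m(n-m)}}\left(\sqrt{\eta_\tau^{(1)}\eta_\tau^{(2)}}+\mathcal O(\tau)\right).\tag{1}$$
This term is at least $2\sqrt2$ as soon as each layer has one effective edge, and no lower bound accompanies it. We therefore ask: *What is the strongest guarantee that can be obtained from how concentrated a network's attention is?*

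Existing analyses address two extremes. Norm constraints on the scores give bounds with little or no dependence on the number of attended items (Edelman et al., 2022; Trauger & Tewari, 2024). Unconstrained hard attention pays a logarithm of that number for each parameter (Yang et al., 2026). These results do not give the price of a network whose scores are unbounded and whose attention is sharp at some nodes and diffuse at others.

We determine this price up to constants, in the regime stated in Section 3.3. Each node has an *entropy deficit*, the divergence of its attention from uniform averaging. We combine the deficits into one number $\Lambda$ and prove an upper bound in terms of it (Theorem 1). We then construct a matching lower bound for every profile of deficit budgets between $1$ and $\log D$ (Theorem 2). The construction lets nodes of different sharpness read different binary digits of the same parameters, so their contributions to the error add up.

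The characterization gives the optimal dependence on $\eta_\tau$ and $\tau$ for one attention layer (Corollary 1). It also reveals an unavoidable iterated logarithm under an average entropy constraint (Corollary 2). For two-layer GATs, an error of order $\sqrt{r\log D/m}$ persists with $O(r)$ parameters even when every attention weight is below $2/D$ (Theorem 3).

## 2 PRELIMINARIES

**Notation.** The graph is undirected, with node set $V=[n]$ and possibly self-loops. Neighborhoods satisfy $1\le|\mathcal N(v)|\le D$, where $D\ge2$. Features satisfy $\|x_v\|_2\le1$. The labels $Y$ are fixed and are revealed on a uniformly random set $\mathcal S$ of $m\le n/2$ nodes. The average losses on $\mathcal S$ and on $\mathcal U=V\setminus\mathcal S$ are $\hat\epsilon(f)$ and $\epsilon(f)$. Logarithms are natural unless a base is shown. Positive constants $c,C$ depend only on the depth $K$ and may change from line to line.

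**Graph Attention Networks.** We consider networks with $H^{(0)}=X$ and
$$H^{(k)}=\sigma\big(\Omega^{(k)}H^{(k-1)}W^{(k)}\big),\qquad \omega^{(k)}_{vu}=\frac{\mathbf 1\{u\in\mathcal N(v)\}\,e^{s^{(k)}_{vu}}}{\sum_{u'\in\mathcal N(v)}e^{s^{(k)}_{vu'}}},\qquad f=H^{(K)}w.\tag{2}$$
The entrywise activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and $\|W^{(k)}\|_2,\|w\|_2\le1$. The real scores $s^{(k)}_{vu}$ may have any magnitude and may depend on all parameters.

A class $\mathcal F$ of networks with common activation and widths has **dimension at most $d$** if both of the following hold:

- $W^{(1)},\dots,W^{(K)},w$ have at most $d$ entries in total.
- For each $k$, the functions $(v,u,u')\mapsto s^{(k)}_{vu}-s^{(k)}_{vu'}$ arising in $\mathcal F$ have pseudo-dimension at most $d$.

A GAT layer (Veličković et al., 2018) uses $s_{vu}=\mathrm{LeakyReLU}(a^\top[W^\top h_v;W^\top h_u])$, with a fixed leak slope in $(0,1)$ and unconstrained $a$. In the first layer, with $p$ features, this equals $\mathrm{LeakyReLU}(\theta^\top[x_v;x_u])$ for some $\theta\in\mathbb R^{2p}$. The signs of six affine functions of $\theta$ decide whether $s_{vu}-s_{vu'}>t$. Hence $N\ge p$ such tests have at most $(CN/p)^{2p}$ joint outcomes, and the pseudo-dimension is $O(p)$. The dimension of a one-layer GAT is therefore of the order of its parameter count.

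**Generalization Theory for Graph Attention.** Rademacher bounds for GNNs appear in Garg et al. (2020) and Esser et al. (2021). Bounds based on effective edges appear in Anonymous (2027) and Wang et al. (2026). Fan & Tan (2026) bound the complexity of sparse aggregation with input-independent weights and leave input-dependent attention open.

Without norm constraints, Edelman et al. (2022) show that the pseudo-dimension of attention grows at least logarithmically with context length. Yang et al. (2026) nearly determine the VC dimension of hard-attention transformers by counting the signs of score differences. Dooley et al. (2026) bound the VC dimension of softmax transformers by the fourth power of the length. To our knowledge, no earlier result gives matching bounds in terms of attention entropies or thresholded edge counts.

## 3 ENTROPY DEFICITS AND GNN GENERALIZATION

This section defines the complexity measure, bounds the generalization gap by it, and shows that the bound cannot be improved.

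### 3.1 Lorentz Structural Complexity

The deficit of node $v$ in layer $k$, and the vector of total deficits of a network, are
$$\kappa^{(k)}_v=\sum_{u\in\mathcal N(v)}\omega^{(k)}_{vu}\log\big(|\mathcal N(v)|\,\omega^{(k)}_{vu}\big),\qquad \kappa(f)=\sum_{k=1}^K\Omega^{(K)}\cdots\Omega^{(k+1)}\kappa^{(k)}.$$
Thus $\kappa_v(f)\in[0,K\log D]$ is the Kullback–Leibler divergence of the $K$-step attention walk from the simple random walk, both started at $v$. For $b\in[0,\infty)^n$, define
$$q_j(b)=\frac{|\{v:b_v\ge2^j\}|}{n},\qquad \Lambda(b)=1+\sum_{j\ge0}\sqrt{2^jq_j(b)}.\tag{3}$$
Up to absolute constants, $\Lambda(b)$ is the Lorentz $L_{2,1}$ norm of $v\mapsto\sqrt{1+b_v}$ under the uniform measure. The value $\Lambda(\kappa(f))$ can be computed from the attention matrices without labels.

### 3.2 How Entropy Deficits Bound the Generalization Gap

Let $\zeta_1,\dots,\zeta_n$ be independent. Each takes the values $+1$ and $-1$ with probability $m(n-m)/n^2$ apiece, and is otherwise $0$. The transductive Rademacher complexity is
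$$\mathfrak R_{m,n}(\mathcal F)=\frac{n}{m(n-m)}\,\mathbb E\sup_{f\in\mathcal F}\langle\zeta,f\rangle.$$

**Lemma 1** (El-Yaniv & Pechyony, 2009)**.** *Let the loss be $L$-Lipschitz with values in $[0,1]$, and let $m\le n/2$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\epsilon(f)\le\hat\epsilon(f)+L\,\mathfrak R_{m,n}(\mathcal F)+C\sqrt{\log(2/\delta)/m}.$$

**Theorem 1.** *Let $\mathcal F$ have dimension at most $d$, and put $\kappa_{\max}=\sup_{f,v}\kappa_v(f)$. Then*
$$\mathfrak R_{m,n}(\mathcal F)\le C\min\left\{\sup_{f\in\mathcal F}\Lambda(\kappa(f))\sqrt{\frac dm}+\frac{d\log D}{m},\ \ \sqrt{\frac{d(1+\kappa_{\max})}{m}}\right\}.\tag{4}$$
*For a loss as in Lemma 1 with $L\ge1$, with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies*
$$\epsilon(f)\le\hat\epsilon(f)+CL\left(\Lambda(\kappa(f))\sqrt{\frac dm}+\frac{d\log D}{m}\right)+C\sqrt{\frac{\log(2/\delta)}{m}}.\tag{5}$$

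The second bound in (4) involves neither the degree nor the size of the scores. Inequality (5) uses the attention of the trained network itself, whereas (1) uses a supremum over the class.

The proof is in Appendix A. It replaces each softmax by its average over $M$ sampled neighbors and chains over $M=2,4,16,256,\dots$. The replacement is the law of sampling-importance resampling (Rubin, 1988). The principle that roughly $e^{\mathrm{KL}}$ samples suffice is due to Chatterjee & Diaconis (2018).

### 3.3 A Matching Lower Bound for Every Profile

For lower bounds we use labels in $\{0,1\}$ and the 4-Lipschitz ramp loss $\ell(z,y)=|\operatorname{clip}(4z)-y|$, where $\operatorname{clip}$ projects onto $[0,1]$. Define the uniform gap and the minimax excess risk by
$$\Gamma(\mathcal F)=\max_Y\mathbb E\sup_{f\in\mathcal F}\big(\epsilon(f)-\hat\epsilon(f)\big),\qquad \mathcal E(\mathcal F)=\inf_{\hat f}\max_Y\mathbb E\Big[\epsilon(\hat f)-\inf_{f\in\mathcal F}\epsilon(f)\Big].$$
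The learner $\hat f$ knows the graph, the features and the class. It may be randomized and may predict outside $\mathcal F$. Since $\ell(z,1-y)=1-\ell(z,y)$, the quantity $\Gamma$ bounds deviations in both directions. Empirical risk minimization and integration of Lemma 1 give
$$\tfrac12\mathcal E(\mathcal F)\le\Gamma(\mathcal F)\le4\,\mathfrak R_{m,n}(\mathcal F)+C/\sqrt m.\tag{6}$$

Fix $n,m,D,d,K$. A constraint on attention matrices **has rate $R$** if:

- $\Gamma(\mathcal F)\le CR$ for all graphs, features, and classes of dimension at most $d$ whose members obey the constraint;
- $\mathcal E(\mathcal F)\ge cR$ for at least one such instance.

By (6), both worst-case quantities then have order $R$. We work in the regime
$$D=2^B,\ B\ge2\text{ an integer},\qquad d\ge d_0,\qquad m\ge dB^2,\qquad n\ge\max\{2m,\,dDB^2\},\qquad D\mid n,\tag{7}$$
where $d_0$ depends only on $K$.

**Theorem 2.** *Assume (7). For every $b\in[1,\log D]^n$, the constraint "$\kappa_v(f)\le b_v$ for all $v$" has rate*
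$$\Lambda(b)\sqrt{d/m}.$$
*The lower bound is attained on a $D$-regular graph by ReLU GATs of width two whose layers after the first attend uniformly.*

The proof is in Appendix B. It uses the parabolic bit lookup of Yang et al. (2026). The new step is to run that lookup at many resolutions with shared parameters, allocating the digits according to $b$.

### 3.4 Implications of the Analysis

Suppose a coordinatewise nondecreasing function $\Psi$ guarantees $\Gamma(\mathcal F)\le\sup_f\Psi(\kappa(f))\sqrt{d/m}$ for all classes of dimension at most $d$. In regime (7), Theorem 2 forces $\Psi\ge c\Lambda$ at every point of $[1,\log D]^n$. Thus $\Lambda$ is, up to constants, the smallest valid monotone measure on this range.

The hard instances also resist a restriction on cross-class propagation. Their predictors are constant on every connected component. The lower bound therefore survives the additional requirement that no edge join nodes with different predicted labels.

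## 4 THE LIMITS OF CONTROLLING STRUCTURAL COMPLEXITY

We now compute what can be gained from an edge budget or an entropy budget. The proofs are in Appendices C and D.

### 4.1 Budgets on Effective Edges

**Corollary 1.** *Assume (7) and $K=1$. Let $2/D\le\tau\le1$, and let $\eta\ge0$ be an integer. The constraint that at most $\eta$ attention weights are at least $\tau$ has rate*
$$\sqrt{\frac dm\left[\log(D\tau)+\min\Big\{1,\frac\eta n\Big\}\log D\right]}.\tag{8}$$

The dependence on the edge count stops at $\eta=n$. The weights below the threshold contribute through $\log(D\tau)$. In particular, for $\tau\ge D^{-1/2}$, forbidding all effective edges gives the same order as imposing no constraint.

### 4.2 Budgets on Entropy

**Corollary 2.** *Assume (7) and $2\le\bar\kappa\le\log D$. The constraint $\max_v\kappa_v(f)\le\bar\kappa$ has rate $\sqrt{d\bar\kappa/m}$. The constraint $\frac1n\sum_v\kappa_v(f)\le\bar\kappa$ has rate*
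$$\sqrt{\frac{d\bar\kappa}{m}\,\log\frac{e\log D}{\bar\kappa}}.\tag{9}$$

For one layer, the second constraint is the one associated with a regularizer that sums attention entropies over nodes. At $\bar\kappa=2$ it costs an extra factor of order $\sqrt{\log\log D}$. The worst case divides the budget evenly among about $\log\log D$ levels of sharpness.

### 4.3 A Second Attention Layer

Theorem 1 allows any fixed depth, but scores computed from hidden representations can have a pseudo-dimension much larger than their parameter count. The next example shows that this distinction is necessary.

**Theorem 3.** *Let $D=2^B$ with integers $B\ge2$ and $r\ge1$. Let $n$ be a multiple of $5r(B-1)D/2$, and let $m\le n/2$. There are a $D$-regular graph, features in $\mathbb R^{r+2}$, and a class $\mathcal F$ of two-layer ReLU GATs of widths four and two such that every attention weight in both layers is below $2/D$ and*
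$$\mathcal E(\mathcal F)\ge c\min\left\{1,\sqrt{r\log D/m}\right\}.$$

These networks have $O(r)$ parameters and deficits at most $2\log2$. They have $\eta^{(1)}_\tau=\eta^{(2)}_\tau=0$ for every $\tau\ge2/D$. Hence no refinement of (1) using such thresholds can go below this lower bound. There is no contradiction with (1), whose $\mathcal O(\tau)$ hides factors depending on $n$ and $D$.

## 5 CONCLUSION

For attention classes of bounded dimension in regime (7), the optimal structural complexity is a Lorentz norm of the entropy deficits. This determines the value of an effective-edge budget for one layer and of entropy budgets at fixed depth. The results are worst-case statements about single-head networks. They do not determine the dependence on depth, the gain from deficits tending to zero, or a matching upper bound for Theorem 3 in terms of parameter count.

## A PROOF OF THE UPPER BOUND

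We use Dudley's entropy integral, symmetrization, contraction, and the inequalities of Bernstein and Pinsker in their standard forms (Boucheron et al., 2013). We also use the bound of Haussler (1995): for every probability measure $\nu$ and $0<\gamma\le1$, a $[0,1]$-valued class of pseudo-dimension at most $d$ has a $\gamma$-net in $L_1(\nu)$ of size at most $e(d+1)(2e/\gamma)^d$.

### A.1 Sampled Attention

Let $\omega$ be the softmax of scores $s$ on a set of at most $D$ neighbors. Let $\pi$ be uniform on that set, and put $\kappa=\mathrm{KL}(\omega\|\pi)$. Draw $U_1,\dots,U_M$ independently from $\pi$, and select the index $i$ with probability proportional to $e^{s_{U_i}}$. Write $\omega^{[M]}$ for the law of the selected neighbor, and set
$$\chi_s(u,u')=\frac{1}{1+e^{s_{u'}-s_u}}.$$

**Lemma 2.** *For every integer $M\ge2$:*

*(a) $\omega^{[M]}\le M\pi$ entrywise.*

*(b) $\|\omega-\omega^{[M]}\|_1\le2\min\{(1+\kappa)/\log M,\ D/M\}$.*

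*(c) For other scores $s'$ with softmax $\omega'$,*
$$\|\omega^{[M]}-\omega'^{[M]}\|_1\le M^2\,\mathbb E\big|\chi_s(U_1,U_2)-\chi_{s'}(U_1,U_2)\big|.$$

*Proof.* Put $\psi=\omega/\pi$, so that $\mathbb E_\pi\psi=1$ and $\psi\le D$. By symmetry,
$$\omega^{[M]}(u)=M\pi(u)\,\mathbb E\frac{\psi(u)}{\psi(u)+\sum_{i=2}^M\psi(U_i)}.$$
This proves (a). Jensen's inequality gives $\omega^{[M]}(u)\ge M\omega(u)/(\psi(u)+M-1)$. Both vectors have total mass one, so
$$\|\omega-\omega^{[M]}\|_1\le2\,\mathbb E_\omega\frac{(\psi-1)_+}{\psi+M-1}\le2\,\mathbb E_\omega\min\{1,\psi/M\}.$$
The right side is at most $2D/M$. By concavity, $\min\{1,\psi/M\}\le\log(1+\psi)/\log(1+M)$. Moreover,
$$\mathbb E_\omega\log(1+\psi)=\kappa+\mathbb E_\pi\big[\psi\log(1+1/\psi)\big]\le\kappa+1.$$
This proves (b).

For (c), fix the sample, and let $a,a'$ be the two selection distributions on $[M]$. Then $a_i-a_i'=\sum_{l\ne i}(a_ia_l'-a_la_i')$, and
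$$a_ia_l'-a_la_i'=(a_i+a_l)(a_i'+a_l')\big(\chi_s(U_i,U_l)-\chi_{s'}(U_i,U_l)\big).$$
For $i\ne l$, the first two factors are at most one. Take absolute values, sum, and average over the sample. □

**Lemma 3.** *Let $f,f'$ be computed by the recursion in (2), with arbitrary row-stochastic operators and weights obeying the norm constraints. Put $e^{(k)}_v=\|\omega^{(k)}_{v\cdot}-\omega'^{(k)}_{v\cdot}\|_1$. Then*
$$|f_v-f'_v|\le\sum_k\big[\Omega^{(K)}\cdots\Omega^{(k+1)}e^{(k)}\big]_v+\sum_k\|W^{(k)}-W'^{(k)}\|_2+\|w-w'\|_2.$$

*Proof.* By induction, every hidden vector has norm at most one. Therefore
$$\|h^{(k)}_v-h'^{(k)}_v\|_2\le\|W^{(k)}-W'^{(k)}\|_2+e_v^{(k)}+\sum_u\omega^{(k)}_{vu}\|h_u^{(k-1)}-h'^{(k-1)}_u\|_2.$$
Iterate this inequality and apply the readout. □

### A.2 A Multiscale Decomposition

Let $M_j=2^{2^j}$ for $j\ge0$. Given $f\in\mathcal F$, freeze its scores in all layers and replace each attention row $\omega$ by $\omega^{[M_j]}$. Call the resulting prediction $f^{[j]}$. Put $g_0(f)=f^{[0]}$ and $g_j(f)=f^{[j]}-f^{[j-1]}$ for $j\ge1$. Lemmas 2(b) and 3 give
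$$|f_v-f^{[j]}_v|\le2\min\left\{1,\ \frac{K+\kappa_v(f)}{2^j\log2},\ \frac{KD}{M_j}\right\}.$$
Hence $f=\sum_{j\ge0}g_j(f)$, with uniform convergence, and
$$|g_j(f)_v|\le C\min\left\{1,\ (1+\kappa_v(f))2^{-j},\ DM_j^{-1/2}\right\}.\tag{10}$$

**Lemma 4.** *For every probability measure $\mu$ on $V$ and $0<\gamma\le1$, the class $\mathcal G_j=\{g_j(f):f\in\mathcal F\}$ has a $\gamma$-net in $L_2(\mu)$ of log-cardinality at most $Cd\,(2^j+\log(1/\gamma))$.*

*Proof.* Let $\Pi$ be the transition matrix of the simple random walk. Define $\nu_k$ by drawing $v$ from $\mu\Pi^{K-k}$ and then drawing $u,u'$ independently and uniformly from $\mathcal N(v)$. Let $\chi^{(k)}(v,u,u')$ be the comparison function of row $v$ in layer $k$. It is a strictly increasing function of the score difference, so these functions have pseudo-dimension at most $d$.

Lemma 3 and Lemma 2(a,c) give, for $i\le j$,
$$\|f^{[i]}-f'^{[i]}\|_{L_1(\mu)}\le M_j^{K+1}\sum_k\|\chi^{(k)}-\chi'^{(k)}\|_{L_1(\nu_k)}+\sum_k\|W^{(k)}-W'^{(k)}\|_2+\|w-w'\|_2.$$
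Here the later layers contribute a factor $M_j^{K-k}$ by (a), and layer $k$ contributes $M_j^2$ by (c).

For $\gamma'\le1$, cover each comparison class at scale $\gamma'$ using Haussler's bound. Cover the weight balls at the same scale, using at most $(3/\gamma')^d$ combinations by the volume bound. This partitions $\mathcal F$ into at most $(C/\gamma')^{Cd}$ cells.

Within a cell, any two vectors $g_j(f)$ differ by at most $CM_j^{K+1}\gamma'$ in $L_1(\mu)$ and by at most $4$ pointwise. With $\gamma'=c\gamma^2M_j^{-K-1}$, their $L_2(\mu)$ distance is at most $\gamma$. Choose one member of each nonempty cell. □

The next lemma is a standard localization argument; compare Giné & Koltchinskii (2006). We include a proof for the transductive variables. Write $\|g\|_n^2=\frac1n\sum_vg_v^2$.

**Lemma 5.** *Let $\mathcal G\subseteq[-U,U]^n$, $h\ge1$ and $\gamma_0>0$. Suppose that for every $\mu$ and $0<\gamma\le\gamma_0$, the class has a $\gamma$-net in $L_2(\mu)$ of log-cardinality at most $h(1+\log(\gamma_0/\gamma))$. Then*
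$$\mathbb E\sup_g|\langle\zeta,g\rangle|\le C(U+\gamma_0)\sqrt{mh},\tag{11}$$
$$\mathbb E\sup_g\left(|\langle\zeta,g\rangle|-4\|g\|_n\sqrt{mh}\right)_+\le C\left(\gamma_0\sqrt{mh}+Uh+U\sqrt m\,e^{-h}\right).\tag{12}$$

*Proof.* Note that $\mathbb E\zeta_v^2\le2m/n$. Put $Z(\mathcal G)=\mathbb E\sup_g|\langle\zeta,g\rangle|$. Condition on the support $T$ of $\zeta$, which we may assume nonempty, and let $\mu$ be uniform on $T$. Dudley's integral bounds the conditional expectation by $C\sqrt{|T|h}\,(\sup_g\|g\|_{L_2(\mu)}+\gamma_0)$. Thus
$$Z(\mathcal G)\le C\sqrt h\left[\Big(\mathbb E\sup_g\sum_v\zeta_v^2g_v^2\Big)^{1/2}+\gamma_0\sqrt m\right],\tag{13}$$
which implies (11).

For (12), take a $\gamma_0$-net of $\mathcal G$ in $\|\cdot\|_n$ with at most $e^h$ points. Let $\bar g$ be a nearest net point to $g$. The residual class $\mathcal G'=\{g-\bar g\}$ has entries bounded by $2U$ and $\|\cdot\|_n$-norms bounded by $\gamma_0$. Subtracting net points from the covers of $\mathcal G$ gives covers of $\mathcal G'$ with $2h$ in place of $h$, so (13) applies to it. Symmetrization and contraction give
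$$\mathbb E\sup_{g\in\mathcal G'}\sum_v\zeta_v^2g_v^2\le2m\gamma_0^2+CU\,Z(\mathcal G').$$
Substituting in (13) and solving the quadratic inequality yields $Z(\mathcal G')\le C(\gamma_0\sqrt{mh}+Uh)$.

For a fixed net point, $\langle\zeta,\bar g\rangle$ is centered with variance at most $2m\|\bar g\|_n^2$. Bernstein's inequality gives
$$\Pr\left(|\langle\zeta,\bar g\rangle|>4\|\bar g\|_n\sqrt{mh}+3Uh\right)\le2e^{-4h}.$$
By Cauchy–Schwarz, the expected excess over this threshold is at most $2U\sqrt m\,e^{-2h}$. Sum over the net, use $\|\bar g\|_n\le\|g\|_n+\gamma_0$, and add $Z(\mathcal G')$. □

### A.3 Proof of Theorem 1

By Lemma 4, Lemma 5 applies to $\mathcal G_j$ with $\gamma_0=2^{-j}$ and $h_j=Cd2^j$. The prefactor in $\mathfrak R_{m,n}$ is at most $2/m$.

**The second bound in (4).** By (10) and (11),
$$\mathbb E\sup_f\langle\zeta,f\rangle\le C\sqrt{md}\sum_{j\ge0}2^{j/2}\min\{1,(1+\kappa_{\max})2^{-j}\}\le C\sqrt{md(1+\kappa_{\max})}.$$

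**The first bound in (4).** Apply (12) with $U_j=C\min\{1,DM_j^{-1/2}\}$. We claim that $\sum_j2^jU_j\le C\log D$. The terms with $2^j\le4\log_2D$ are bounded by a geometric sum of this order. The remaining terms are at most $C2^j2^{-2^j/4}$, which is summable. Summing (12) over $j$ therefore gives
$$\mathbb E\sup_f\langle\zeta,f\rangle\le C\sqrt{md}\,\sup_f\sum_{j\ge0}2^{j/2}\|g_j(f)\|_n+C\sqrt{md}+Cd\log D.\tag{14}$$

Fix $f$ and write $q_i=q_i(\kappa(f))$. We have $1+\kappa_v\le2+\sum_{i\ge0}2^i\mathbf 1\{\kappa_v\ge2^i\}$. By (10), the subadditivity of $\min\{1,\cdot\}$, and the triangle inequality,
$$\|g_j(f)\|_n\le C\Big(2^{-j}+\sum_{i\ge0}\min\{1,2^{i-j}\}\sqrt{q_i}\Big).$$
Since $\sum_j2^{j/2}\min\{1,2^{i-j}\}\le C2^{i/2}$, the sum in (14) is at most $C\Lambda(\kappa(f))$. This proves (4).

**Inequality (5).** For each integer $i\ge1$, apply (4) and Lemma 1 to $\{f\in\mathcal F:\Lambda(\kappa(f))\le i\}$, if it is nonempty, with failure probability $\delta/(i(i+1))$. These classes do not depend on $\mathcal S$. The union bound adds at most $C\sqrt{\log(i(i+1))/m}\le Ci/\sqrt m$. For a given $f$, take $i=\lceil\Lambda(\kappa(f))\rceil\le2\Lambda(\kappa(f))$. □

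## B PROOF OF THE LOWER BOUND

### B.1 From Independent Bits to Excess Risk

We first adapt the method of Assouad (1983) to groups of unequal size.

**Lemma 6.** *Let $(A_t)_{t\in\mathcal T}$ be disjoint nonempty node sets with $|A_t|=\phi_tn$. Suppose that for each $\xi\in\{0,1\}^{\mathcal T}$, some $f^\xi\in\mathcal F$ satisfies $|\operatorname{clip}(4f_v^\xi)-\xi_t|\le1/8$ for all $t$ and $v\in A_t$. Then*
$$\mathcal E(\mathcal F)\ge\frac1{24}\sum_t\min\left\{\phi_t,\sqrt{\phi_t/m}\right\}.$$

*Proof.* Put $\beta_t=\frac16\min\{1,(m\phi_t)^{-1/2}\}$. Draw $\xi$ uniformly and then draw the labels independently. On $A_t$, a label equals $\xi_t$ with probability $\frac12+\beta_t$. All other labels are fair bits, so at those unlabeled nodes every prediction has expected loss $\frac12$.

Fix $v\in A_t$ and condition on $v\in\mathcal U$. Given $\xi$, the label $y_v$ is independent of the learner's observations. A clipped prediction $z$ has conditional expected loss $\frac12-\beta_t+2\beta_t|z-\xi_t|$.

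The expected number of labeled nodes in $A_t$ is $m(|A_t|-1)/(n-1)\le m\phi_t$. Each contributes at most $16\beta_t^2$ to the Kullback–Leibler divergence between the observations under $\xi_t=0$ and $\xi_t=1$. With the other bits fixed, the total divergence is therefore at most $4/9$. By Pinsker's inequality, the total variation distance is below $\frac12$. Consequently, every learner has $\mathbb E|z-\xi_t|\ge\frac14$.

The learner's expected loss at $v$ thus exceeds that of $f^\xi$ by at least $2\beta_t(\frac14-\frac18)=\beta_t/4$. Since $\Pr(v\in\mathcal U)=(n-m)/n$, summing over nodes gives
$$\mathbb E[\epsilon(\hat f)-\epsilon(f^\xi)]\ge\tfrac14\sum_t\phi_t\beta_t.$$
Finally, $\inf_f\epsilon(f)\le\epsilon(f^\xi)$, and a maximum over labelings is at least their average. □

### B.2 Reading Shared Parameters at Several Resolutions

**Lemma 7.** *Assume (7). Let $V_j$ be disjoint node sets of sizes $\alpha_jn$, and let $1\le\rho_j\le B$ be integers. Let $I_j\subseteq[\rho_j]$ be disjoint nonempty sets with $\alpha_j\ge|I_j|/(16B^2)$. Then there are a $D$-regular graph, features, and a class $\mathcal F$ of width-two ReLU GATs of dimension at most $d$ such that*
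$$\mathcal E(\mathcal F)\ge c\sqrt{d/m}\,\sum_j\sqrt{\alpha_j|I_j|}.$$
*Every member of $\mathcal F$ has the following properties:*

*(i) Attention is uniform, except possibly in the first layer at nodes of $\bigcup_jV_j$. Nodes outside this union have total deficit zero.*

*(ii) At $v\in V_j$, all first-layer weights are below $2^{\rho_j}/D$, and $\kappa_v(f)\le\rho_j\log2$.*

*(iii) If $\rho_j=B$, each $v\in V_j$ has at most one first-layer weight that is at least $2/D$.*

*Proof.* **Graph.** Let $r=\lfloor c_0d\rfloor$ for a small constant $c_0\le1/16$. For each $j$ and each *type* $(a,i)\in[r]\times I_j$, form
$$\left\lfloor\frac{\alpha_jn}{r|I_j|D}\right\rfloor$$
disjoint cliques of size $D$ inside $V_j$, with self-loops. The quantity being rounded is at least $n/(dDB^2)\ge1$. Each type therefore occupies a fraction
$$\phi_{a,i}\ge\frac{\alpha_j}{2r|I_j|}\ge\frac1{2dB^2}\ge\frac1{2m}\tag{15}$$
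of the nodes. Since $D\mid n$, the remaining nodes can also be divided into such cliques. Give them zero features.

**Features.** Write $\operatorname{bit}_i(z)=\lfloor2^iz\rfloor\bmod2$. In a clique of type $(a,i)$ with $i\in I_j$, assign each midpoint $z=(l+\frac12)2^{-\rho_j}$, $0\le l<2^{\rho_j}$, to exactly $D/2^{\rho_j}$ nodes. Such a node has feature
$$x=\tfrac12\big(z\,e_a+z^2e_{r+a}+\operatorname{bit}_i(z)\,e_{2r+1}\big)\in\mathbb R^{2r+1},\qquad\|x\|_2\le1.$$

**Networks.** Given bits $\xi_{a,i}$, with unused bits set to zero, put
$$t_a=\sum_{i=1}^B\xi_{a,i}2^{-i}+2^{-B-1},\qquad\theta=\sum_{a=1}^r(2t_ae_a-e_{r+a}).$$
Let $W^{(1)}$ have the orthonormal columns $\theta/\|\theta\|_2$ and $e_{2r+1}$. Choose the attention vector so that $s_{vu}^{(1)}=\mathrm{LeakyReLU}(\lambda\theta^\top x_u)$ with $\lambda>0$. Later layers have zero attention vectors and identity weight matrices. The readout selects the second coordinate. By Section 2, the class has dimension at most $C(r+1)$, which is at most $d$ for suitable $c_0$ and $d_0$.

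In a clique of type $(a,i)$,
$$\theta^\top x=\tfrac12\big(t_a^2-(t_a-z)^2\big).$$
The number $t_a$ lies in the interior of a dyadic interval of length $2^{-\rho_j}$. The midpoint of that interval is the unique maximizer among the midpoints. It shares its first $\rho_j$ digits with $t_a$, so its $i$-th digit is $\xi_{a,i}$.

As $\lambda\to\infty$, attention converges to the uniform distribution on the copies of this midpoint. Hence $f_v\to\xi_{a,i}/2$ and $\operatorname{clip}(4f_v)\to\xi_{a,i}$. There are finitely many choices of $\xi$, so one finite $\lambda$ gives both the hypothesis of Lemma 6 and property (iii).

**Constraints and risk.** Copies of a midpoint receive equal weights whose total is less than one. Each weight is therefore below $2^{\rho_j}/D$, and $\kappa_v^{(1)}\le\rho_j\log2$. Cliques with zero features attend uniformly. First-layer deficits are constant on each clique, so $\kappa_v(f)=\kappa^{(1)}_v$. This proves (i) and (ii).

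By (15), $\min\{\phi_{a,i},\sqrt{\phi_{a,i}/m}\}\ge\sqrt{\phi_{a,i}/(2m)}$. Lemma 6 now gives
$$\mathcal E(\mathcal F)\ge\frac1{24}\sum_jr|I_j|\sqrt{\frac{\alpha_j}{4r|I_j|m}}=\frac1{48}\sqrt{\frac rm}\sum_j\sqrt{\alpha_j|I_j|}.$$
Since $r\ge cd$, the proof is complete. □

### B.3 Proof of Theorem 2

The function $\Lambda$ is monotone, and (7) gives $d\log D/m\le\sqrt{d/m}$. The upper bound follows from (4) and (6).

For the lower bound, let $V_j=\{v:2^j\le b_v<2^{j+1}\}$ and $\alpha_j=|V_j|/n$ for $j\ge0$. If $V_j$ is nonempty, then $2^j\le\log D\le B$. Put $S=\sum_j\sqrt{2^j\alpha_j}$, so that $S\ge\sum_j\alpha_j=1$. Since $\sqrt{q_j(b)}\le\sum_{i\ge j}\sqrt{\alpha_i}$, summing a geometric series gives $\Lambda(b)\le CS$.

Discard the indices with $\alpha_j<2^j/(16B^2)$. Their total contribution to $S$ is at most
$$\sum_{2^j\le B}\frac{2^j}{4B}\le\frac12\le\frac S2.$$
For each remaining index, take $\rho_j=2^j$ and $I_j=\{i\in\mathbb Z:2^{j-1}<i\le2^j\}$. These sets are disjoint and satisfy $2^{j-1}\le|I_j|\le2^j$.

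Lemma 7 applies. Its networks have $\kappa_v\le2^j\log2\le b_v$ on each retained $V_j$, and deficit zero elsewhere. They satisfy
$$\mathcal E(\mathcal F)\ge cS\sqrt{d/m}\ge c\,\Lambda(b)\sqrt{d/m}.\qquad\square$$

## C PROOFS OF THE COROLLARIES

By (4), (6) and (7), each upper bound follows from a bound on $\Lambda(\kappa(f))$.

*Proof of Corollary 1.* Put $q=\min\{1,\eta/n\}$. A node whose weights are all below $\tau$ has deficit at most $\log(D\tau)$. At most $qn$ nodes fail this condition, and all deficits are at most $\log D$. Summing (3) separately below and above $\log(D\tau)$, which is at least $\log2$, gives
$$\Lambda(\kappa(f))\le C\left(\sqrt{\log(D\tau)}+\sqrt{q\log D}\right).$$

It suffices to attain the two terms separately. For the first, apply Lemma 7 to the single set $V$, with $\rho=\lfloor\log_2(D\tau)\rfloor$ and $I=[\rho]$. By (ii), no weight reaches $\tau$. The excess risk is at least $c\sqrt{d\log(D\tau)/m}$.

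If $qB<1$, the first term dominates the second. Otherwise, apply Lemma 7 to a set of $qn$ nodes, with $\rho=B$ and $I=[B]$. By (i) and (iii), at most $qn\le\eta$ weights reach $\tau$. The excess risk is at least $c\sqrt{dqB/m}$. □

*Proof of Corollary 2.* The first statement is Theorem 2 with $b_v=\bar\kappa$ for all $v$.

Under the average constraint, $\sum_j2^jq_j(\kappa(f))\le2\bar\kappa$. The terms of (3) with $2^j\le\bar\kappa$ sum to at most $C\sqrt{\bar\kappa}$. At most $1+\log_2(K\log D/\bar\kappa)$ further terms are nonzero. Cauchy–Schwarz gives
$$\Lambda(\kappa(f))\le C\sqrt{\bar\kappa\log(e\log D/\bar\kappa)}.$$

For the lower bound, let $J$ count the integers $j$ with $\bar\kappa\le2^j\le\log D$. Then $\max\{1,J\}\ge c\log(e\log D/\bar\kappa)$. If $J=0$, the first statement suffices.

Otherwise, for each such $j$, assign budget $b_v=2^j$ to $\lfloor n\bar\kappa/(2J2^j)\rfloor$ new nodes. This uses at most $n/2$ nodes. Give the rest budget $1$. The average budget is at most $\bar\kappa/2+1\le\bar\kappa$.

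Each quantity being rounded is at least $n/B^2\ge1$, so $q_j(b)\ge\bar\kappa/(4J2^j)$ for all $J$ indices. Hence $\Lambda(b)\ge\frac12\sqrt{J\bar\kappa}$, and Theorem 2 completes the proof. □

## D PROOF OF THEOREM 3

**Graph.** Put $N=D/2=2^{B-1}$. A *ring* consists of five disjoint sets $P_0,\dots,P_4$ of size $N$, with all edges between cyclically consecutive sets. It is $D$-regular. Divide the graph into rings, with equally many of each type $(a,i)\in[r]\times[B-1]$.

**Features.** Fix a bijection $k\mapsto(\xi_1(k),\dots,\xi_{B-1}(k))$ from $[N]$ to $\{0,1\}^{B-1}$. The matrix $(e^{kl/(2N^2)})_{k,l\in[N]}$ is a Vandermonde matrix with distinct nodes, up to nonzero row factors, and so is invertible. Solving a linear system and rescaling, we obtain for each $i$ numbers $c_{i,l}\in[-1,1]$ such that
$$\operatorname{sign}\sum_{l=1}^Nc_{i,l}\,e^{kl/(2N^2)}=2\xi_i(k)-1\qquad\text{for all }k\in[N].\tag{16}$$
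In a ring of type $(a,i)$, give the $l$-th node of $P_2$ the feature
$$\tfrac12\big((l/N)e_a+e_{r+1}+c_{i,l}e_{r+2}\big).$$
All other features are zero. Every feature has norm at most one.

**First layer.** Given target bits $\xi_{a,i}$, choose $k_a\in[N]$ with $\xi_i(k_a)=\xi_{a,i}$ for all $i$. Put $\theta=\sum_a(k_a/N)e_a$. Let $W^{(1)}$ have columns
$$\theta/\|\theta\|_2,\qquad e_{r+1},\qquad e_{r+2}/\sqrt2,\qquad-e_{r+2}/\sqrt2.$$
Its spectral norm is one. Choose the attention vector so that $s^{(1)}_{vu}=\mathrm{LeakyReLU}(\theta^\top x_u)$. The score of the $l$-th node of $P_2$ is $k_al/(2N^2)\in(0,\frac12]$, and all other scores are zero. Every weight is therefore at most $e^{1/2}/D<2/D$.

The hidden vector is constant on each of the five sets. It is zero on $P_4$, whose neighbors have zero features. A node of $P_1$ puts at least half its attention on $P_2$, so its second coordinate is at least $\frac14$. Its third coordinate minus its fourth is a positive multiple of the sum in (16) at $k=k_a$. This difference therefore has sign $2\xi_{a,i}-1$.

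**Second layer.** Let $W^{(2)}$ have the orthonormal columns $e_2$ and $(e_3-e_4)/\sqrt2$. Let the readout select the first output coordinate. Choose the attention vector so that
$$s^{(2)}_{vu}=\mathrm{LeakyReLU}\big(\lambda(h^{(1)}_{u,3}-h^{(1)}_{u,4})\big).$$
Every neighborhood consists of two sets of size $N$, and the scores are constant on each. Thus every weight is below $1/N=2/D$ for every finite $\lambda$.

A node of $P_0$ attends to $P_1\cup P_4$. If $\xi_{a,i}=1$, its attention concentrates on $P_1$ as $\lambda\to\infty$, and its output tends to a value of at least $\frac14$. If $\xi_{a,i}=0$, its attention concentrates on $P_4$, and its output tends to zero. In both cases, $\operatorname{clip}(4f_v)\to\xi_{a,i}$.

**Risk.** Let $A_{a,i}$ be the union of the sets $P_0$ over rings of type $(a,i)$. There are $r(B-1)$ groups, each occupying a fraction $1/(5r(B-1))$ of the nodes. For sufficiently large $\lambda$, Lemma 6 gives
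$$\mathcal E(\mathcal F)\ge\frac1{120}\min\left\{1,\sqrt{r(B-1)/m}\right\}.$$
Since $B-1\ge\frac12\log D$, the theorem follows. □
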